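\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\GOTE}{\mathsf{GOTE}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\grad}{grad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Tensor-valued contractions of the GOTE]{A phase transition at $r=2p-1$ for tensor-valued pure contractions of the Gaussian Orthogonal Tensor Ensemble}
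\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\cG$ be drawn from the Gaussian Orthogonal Tensor Ensemble (GOTE) of order $r$ and dimension $n$, and let $w$ be a deterministic unit vector. We study the real eigenvalues (Z-eigenvalues) of the order-$p$ tensor $\cG\cdot w^{\otimes(r-p)}$, where $r>p\ge3$ are fixed and $n\to\infty$. We find the limits of the extreme eigenvalues and of the overlaps of their eigenvectors with $w$. These overlaps are always positive.

The spectral edge has a phase transition at $r=2p-1$. For $r\ge 2p-1$, the largest and the smallest eigenvalue are separated from all others by a gap, have jointly Gaussian fluctuations, and can be computed to accuracy $\eta$, given $w$, with $O(\log(1/\eta))$ tensor-vector products. For $r\le 2p-2$, every fixed neighbourhood of the edge contains exponentially many eigenpairs, and every algorithm with a dimension-free Lipschitz constant misses the edge by a constant. This is the counterpart for tensors of the transition that Mukherjee and Talukdar found for $p=2$ at $r=3$.

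Finally, we show that contractions along $r-p$ orthonormal directions are in the second phase for all $r>p\ge3$.
\end{abstract}

\maketitle

\section{Introduction}
Write $\cG\sim\GOTE(r,n)$ if $\cG$ is a random real symmetric tensor of order $r$ and dimension $n$ with density proportional to $\exp(-\|\cG\|_{\mathrm F}^2/2r)$. Given unit vectors $w_1,\dots,w_k$, the \emph{contraction} $\cG\cdot w_1\otimes\cdots\otimes w_k$ is the symmetric tensor of order $p=r-k$ with entries
\[
\sum_{j_1,\dots,j_k}\cG_{i_1\cdots i_p\,j_1\cdots j_k}\,(w_1)_{j_1}\cdots(w_k)_{j_k}.
\]
It is called \emph{pure} if all the directions coincide, and \emph{mixed} otherwise.

Mukherjee and Talukdar \cite{MT} analysed the matrix case $p=2$. They showed that $\cG\cdot w^{\otimes(r-2)}$ has a Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP} in which the order $r$ plays the part of the signal strength. The case $r=3$ is critical. From $r=4$ onwards, two eigenvalues leave the semicircle, and their eigenvectors are correlated with $w$. No signal has been planted: the effect is produced by the symmetry of $\cG$ alone.

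We ask what happens when the contraction stops before a matrix is reached.
\begin{quote}\it
How many indices of $\cG$ must be contracted before the extreme eigenvalues of the resulting order-$p$ tensor separate from the rest of its spectrum?
\end{quote}
For pure contractions and fixed $p\ge3$, the answer is $p-1$. In other words, separation occurs exactly when $r\ge2p-1$. Correlation with $w$, which for matrices appears together with separation, is already present after one contraction.

\subsection{Preliminaries on tensor eigenvalues}
An \emph{eigenpair} of a symmetric tensor $\cT$ of order $p$ is a pair $(\lambda,x)\in\bbR\times\bbS^{n-1}$ with $\cT\cdot x^{\otimes(p-1)}=\lambda x$. These are the Z-eigenpairs of \cite{Qi}. Equivalently, $x$ is a critical point of $x\mapsto\cT\cdot x^{\otimes p}$ on the sphere, with critical value $\lambda$. The largest value of $|\lambda|$ is the \emph{injective norm} $\|\cT\|_{\inj}$, which by Banach's theorem is the norm of $\cT$ as a multilinear form.

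The eigenpairs $(\lambda,x)$ and $((-1)^p\lambda,-x)$ carry the same information. For a pure contraction along $w$, \emph{we only count eigenpairs with $\la x,w\ra\ge0$.}

Let $E_0(p)$ be the limit of the maximum of the centred Gaussian process on $\bbS^{n-1}$ with covariance $\la x,x'\ra^p/n$ \cite{ABC}. It is the spectral edge of a normalised $\GOTE(p,n)$ tensor. For instance, $E_0(3)\approx1.657$.

\subsection{Related works}
Semicircle laws for matrix-valued contractions were proved in \cite{GCC,AG}, and the edge was treated in \cite{MT}. Tensor-valued pure contractions were considered by Bonnin \cite{Bon}. He showed that the moments of their resolvent trace converge, after a dilation, to the same limits as those of $\GOTE(p,n)$. Thus this notion of bulk spectrum sees neither $w$ nor $r$. Injective norms of uncontracted random tensors are studied in \cite{ABC,DM,BS}. We know of no earlier work on the extreme eigenvalues of tensor-valued contractions.

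Our methods come from the theory of spherical spin glasses. We slice the sphere according to the overlap with $w$, as Jagannath, Lopatto and Miolane \cite{JLM} did for the spiked tensor model. On each slice we use the ground state formula of Chen and Sen \cite{CS}; see also Jagannath and Tobasco \cite{JT}. An isotropic spin glass in a strong enough external field is known to have a trivial landscape \cite{Fyo,BCNS}. In our model the field and all the couplings vary from slice to slice, and the problem is to decide on which side of this transition the best slice lies.

We also use two-replica bounds in the style of \cite{Gue,ASS}. For even mixtures, Chen and Sen \cite{CS} derived disorder chaos and a central limit theorem from such bounds, and Sellke \cite{Sel} expanded them near overlap one to describe the near-maximisers. We borrow these ideas. Our mixtures are not even, so we prove the bounds that we need. Producing many near-maximisers from chaos goes back to \cite{Cha,CHL}. Obstructing stable algorithms through forbidden overlaps follows \cite{GJW,HS}.

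\subsection{Our contributions}
In all our results $r>p\ge3$ are fixed and the directions are deterministic.

\subsubsection{Pure contractions}
\begin{itemize}
\item \textbf{Edge and overlap.} Theorem~\ref{thm:limit} gives their limits through an explicit variational problem in three real variables. The edge always lies beyond $E_0(p)$.
\item \textbf{The transition.} Theorem~\ref{thm:transition} shows that the extreme eigenvalues are isolated when $r\ge2p-1$. When $r\le2p-2$, exponentially many eigenpairs accumulate at the edge.
\item \textbf{Fluctuations.} Theorem~\ref{thm:clt} is a joint central limit theorem for the two isolated eigenvalues around their means.
\item \textbf{Computation.} Theorem~\ref{thm:alg} shows that $r=2p-1$ is also the exact threshold for Lipschitz algorithms to reach the edge.
\end{itemize}

\subsubsection{Mixed contractions}
For $(r,p)=(4,2)$, orthogonal directions produce no outliers \cite{MT}. Theorem~\ref{thm:mixed} shows that for $p\ge3$, orthonormal directions never isolate the extreme eigenvalues, whatever their number.

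\subsection{Notational conventions}
Throughout, $k=r-p$. The constants $c,C>0$ do not depend on $n$ and may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-cn}$ for all large $n$. In an inequality asserted w.o.p., the term $o(1)$ means that the inequality holds w.o.p.\ with any fixed positive number in its place.

\subsection{Organisation}
Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. The supporting lemmas are proved in Appendix~\ref{sec:app}.

\section{Main results}\label{sec:main}
\subsection{Pure contractions}
Let $\cG\sim\GOTE(r,n)$ and $w\in\bbS^{n-1}$. Put
\begin{equation}\tag{P}
\cT_n=\sqrt{\frac{(r-1)!}{p!\,k!\,n}}\;\cG\cdot w^{\otimes k},\qquad \pi_j=\binom kj,
\end{equation}
and $H(x)=\cT_n\cdot x^{\otimes p}$. With this normalisation, the maximum of $H$ over unit vectors orthogonal to $w$ tends to $E_0(p)$. Let $\lambda_+$ and $\lambda_-$ be the maximum and the minimum of $H$ on the hemisphere $\{\la x,w\ra\ge0\}$, attained at $x_+$ and $x_-$.

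\subsubsection{Edge eigenvalues and eigenvector overlap}
For $s\in(0,1)$, define
\begin{align}
\xi_s(t)&=\sum_{j=0}^p\binom pj\pi_j\,s^j\big(s+(1-s)t\big)^{p-j},\label{eq:xi}\\
V(s)&=\xi_s'(1)=p(1-s)\sum_{j=0}^{p-1}\binom{p-1}j\pi_js^j,\label{eq:V}
\end{align}
and define $E(s)\ge0$ by
\begin{equation}\label{eq:E}
E(s)^2=\inf_{q\in[0,1],\,z>0}\Big\{V(s)+z\big(\xi_s(1)-\xi_s(q)\big)\Big\}\Big\{\frac{q}{1+z(1-q)}+\frac{\log(1+z(1-q))}{z}\Big\}.
\end{equation}

\begin{theorem}[First order results]\label{thm:limit}
Let $r>p\ge3$. The function $E$ has a unique maximiser $s_*\in(0,1)$, and $E_*:=E(s_*)>E_0(p)$. Almost surely,
\[
\lambda_\pm\to\pm E_*,\qquad \|\cT_n\|_{\inj}\to E_*,\qquad \la x_\pm,w\ra^2\to s_*.
\]
Moreover, $s_*\ge\frac{p-2}{2(p-1)}$.
\end{theorem}
In particular, $x_\pm$ eventually lie in the open hemisphere, so $\lambda_\pm$ are the extreme eigenvalues of $\cT_n$.

\subsubsection{The phase transition}
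\begin{theorem}[Transition at $r=2p-1$]\label{thm:transition}
Let $r>p\ge3$.
\begin{enumerate}
\item[(i)] Suppose $r\ge2p-1$. Then $s_*$ is the maximiser of the polynomial $V$ on $[0,1]$, $E_*^2=V(s_*)$ and $s_*>1-2/p$. There is $\gamma>0$ such that, w.o.p., $(\lambda_+,x_+)$ and $(\lambda_-,x_-)$ are the only eigenpairs with $|\lambda|>E_*-\gamma$.
\item[(ii)] Suppose $r\le2p-2$. For every $\varepsilon>0$ there is $c>0$ such that, w.o.p., at least $e^{cn}$ eigenpairs have $\lambda\ge E_*-\varepsilon$, and at least $e^{cn}$ have $\lambda\le-E_*+\varepsilon$.
\end{enumerate}
\end{theorem}

The smallest case of (i) is $(r,p)=(5,3)$. There $V(s)=3(1-s)(1+4s+s^2)$, so $s_*=\sqrt2-1$ and $E_*=(12(\sqrt2-1))^{1/2}\approx2.229$.

\begin{remark}
Putting $p=2$ in \eqref{eq:V} gives $V(s)=2(1-s)(1+(r-2)s)$. Its maximiser is $\frac{r-3}{2(r-2)}$ and its maximum is $\frac{(r-1)^2}{2(r-2)}$. After rescaling, these are the squared overlap and the squared outlier location found in \cite{MT}. For matrices the order $r=2p-1$ is critical, whereas for $p\ge3$ it is already supercritical.
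\end{remark}

\subsubsection{Edge eigenvalues: fluctuations}
\begin{theorem}[Second order results]\label{thm:clt}
Let $p\ge3$, $r\ge2p-1$ and $\xi=\xi_{s_*}$. Let $\varrho$ be the unique solution in $[-1,1]$ of $\xi'(\varrho)=-E_*^2\varrho$. Then $\sqrt n(\lambda_+-\bbE\lambda_+,\lambda_--\bbE\lambda_-)$ converges in distribution to a centred Gaussian vector. Both its variances equal $\xi(1)-E_*^2/2$, and its covariance is $\xi(\varrho)+E_*^2\varrho^2/2$.
\end{theorem}

\subsubsection{Computing the edge eigenvectors}
\begin{definition}
A \emph{$K$-stable algorithm} is a map $\cA$ from symmetric tensors of order $r$ to the unit ball of $\bbR^n$ such that $\|\cA(\cG)-\cA(\cG')\|\le Kn^{-1/2}\|\cG-\cG'\|_{\mathrm F}$. It may depend on the contraction directions.
\end{definition}

\begin{theorem}[Algorithmic transition]\label{thm:alg}
Let $r>p\ge3$.
\begin{enumerate}
\item[(i)] Suppose $r\ge2p-1$. There is an iteration with input $(\cT_n,w)$ which, w.o.p., finds $x_+$ to accuracy $\eta\in(0,1/2)$ using at most $C\log(1/\eta)$ products $\cT_n\cdot x^{\otimes(p-1)}$. For fixed $\eta$, its output agrees w.o.p.\ with that of a $K$-stable algorithm, where $K$ does not depend on $n$.
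\item[(ii)] Suppose $r\le2p-2$. There is $\varepsilon_0=\varepsilon_0(p,r)>0$ such that, for every $K$ and every sequence of $K$-stable algorithms,
\[
\bbP\big(|H(\cA(\cG))|\ge E_*-\varepsilon_0\big)\to0.
\]
\end{enumerate}
\end{theorem}
Part (ii) concerns stable algorithms only. We make no claim about all polynomial-time algorithms.

\subsection{Mixed contractions}
Let $k\ge2$ and let $w_1,\dots,w_k$ be orthonormal. (The case $k=1$ is a pure contraction with $r\le 2p-2$.) Put
\begin{equation}\tag{O}
\cT_n=\sqrt{\frac{(r-1)!}{p!\,n}}\;\cG\cdot w_1\otimes\cdots\otimes w_k,\qquad \pi_j=\frac{j!}{k^j}\binom kj.
\end{equation}
Define $H$, $\xi_s$, $V$ and $E$ as before, with these $\cT_n$ and $\pi_j$.

\begin{theorem}[Orthonormal directions]\label{thm:mixed}
Let $p\ge3$ and $k\ge2$. In model {\rm(O)}, $E$ has a unique maximiser $s_*\in(0,1)$, and $\|\cT_n\|_{\inj}\to E_*:=E(s_*)>E_0(p)$ almost surely. The maximisers $x$ of $|H|$ satisfy $\la x,w_a\ra^2\to s_*/k$ for each $a$. The conclusions of Theorems~\ref{thm:transition}(ii) and~\ref{thm:alg}(ii) hold, with no restriction on $r$.
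\end{theorem}

\section{Proofs of our main results}\label{sec:proofs}
We treat the two models together. The \emph{isolated phase} means model (P) with $r\ge2p-1$. The \emph{glassy phase} means model (P) with $r\le2p-2$, or model (O). The number $2p-1$ arises in Lemma~\ref{lem:threshold}. Lemmas stated without proof are proved in Appendix~\ref{sec:app}.

\subsection{The correlation structure}
Let $W$ be the span of the contraction directions. For $m\in W$ with $\|m\|\le1$, define the \emph{slice}
\[
H_m(\sigma)=H\big(m+\sqrt{1-\|m\|^2}\,\sigma\big),\qquad\sigma\in W^\perp.
\]
Maxima over $\sigma$ are always taken over the unit sphere of $W^\perp$. In model (O), write $m_a=\la m,w_a\ra$, and call $m$ \emph{balanced} if $m_1^2=\dots=m_k^2$. In model (P), every $m$ is called balanced.

\begin{lemma}\label{lem:cov}
Let $s=\|m\|^2$. Then $\Cov(H_m(\sigma),H_m(\sigma'))=\xi_m(\la\sigma,\sigma'\ra)/n$, where $\xi_m=\xi_s$ if $m$ is balanced. For general $m$ in model {\rm(O)}, $\xi_m$ is obtained from \eqref{eq:xi} by replacing $\pi_js^j$ with $j!\,e_j(m_1^2,\dots,m_k^2)$, where $e_j$ is the elementary symmetric polynomial.
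\end{lemma}
\begin{proof}
The covariance of $\la\cG,a_1\otimes\cdots\otimes a_r\ra$ and $\la\cG,b_1\otimes\cdots\otimes b_r\ra$ is $\mathrm{per}(\la a_i,b_l\ra)/(r-1)!$. Take the lists $(x,\dots,x,w_1,\dots,w_k)$ and $(x',\dots,x',w_1,\dots,w_k)$. Sort the permutations by the number $j$ of copies of $x$ that are matched to contraction directions. This gives
\begin{equation}\label{eq:cov}
n\Cov(H(x),H(x'))=\sum_j\binom pj\,\chi_j\,\la x,x'\ra^{p-j}.
\end{equation}
In model (P), $\chi_j=\binom kj(\la x,w\ra\la x',w\ra)^j$. In model (O), a direction not matched to $x$ must be matched to itself, so $\chi_j=j!\,e_j\big((\la x,w_a\ra\la x',w_a\ra)_{a\le k}\big)$. On the slice, $\la x,x'\ra=s+(1-s)\la\sigma,\sigma'\ra$.
\end{proof}

Expanding \eqref{eq:xi} in powers of $t$ gives
\begin{equation}\label{eq:beta}
\xi_s(t)=\sum_{i=0}^p\binom pi\beta_{p-i}\,s^{p-i}(1-s)^it^i,\qquad\beta_l=\sum_j\binom lj\pi_j.
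\end{equation}
In model (P), $\beta_l=\binom{l+k}k$. Let $I$ be the random variable with generating function $\xi_s'(t)/\xi_s'(1)$, so that
\begin{equation}\label{eq:I}
\bbP_s(I=l)\propto\binom{p-1}l\beta_{p-1-l}\,\omega^l,\qquad\omega=\frac{1-s}s,\qquad 0\le l\le p-1.
\end{equation}
This family is stochastically decreasing in $s$. Its mean $\bbE_sI=\xi_s''(1)/\xi_s'(1)$ decreases strictly from $p-1$ to $0$. Let $s_c$ be the point where the mean is $1$, and let $\omega_c=(1-s_c)/s_c$. Differentiating in $s$, we get
\begin{equation}\label{eq:logV}
\frac{V'(s)}{V(s)}=\frac{p(1-s)-1-\bbE_sI}{s(1-s)}.
\end{equation}

A net argument and Gaussian concentration show that
\begin{equation}\label{eq:norm}
\|\cT_n\|_{\inj}\le C\quad\text{in expectation and w.o.p.}
\end{equation}
On this event all derivatives of $H$ are bounded on the unit ball. We use this without further comment.

\subsection{Proof of Theorem~\ref{thm:limit}}
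Call $\phi$ \emph{admissible} if it is continuous, positive, concave and non-increasing on $[0,1]$. Then $\phi(t)=L+\int\min(1-t,1-u)\,\nu(du)$ for some $L>0$ and some measure $\nu$ on $[0,1)$. For a polynomial $\xi$, set
\[
P_\xi(\phi)=\xi'(1)\phi(1)-\int_0^1\xi'\phi'=L\xi'(1)+\int\big(\xi(1)-\xi(u)\big)\,\nu(du),\qquad S(\phi)=\int_0^1\frac{dt}{\phi(t)}.
\]

\begin{proposition}[{\cite[Theorems 1 and 2, Proposition 1]{CS}}]\label{prop:CS}
Let $\xi$ be a non-constant polynomial with non-negative coefficients. The expected maximum of the centred Gaussian process on $\bbS^{n-1}$ with covariance $\xi(\la\sigma,\sigma'\ra)/n$ converges to
\[
\GS(\xi)=\tfrac12\min_{\phi\ \mathrm{admissible}}\big(P_\xi(\phi)+S(\phi)\big).
\]
The minimiser is unique. For the minimiser, $G(u)=\int_u^1\big(\xi'(t)-\int_0^t\phi^{-2}\big)\,dt$ satisfies $G\ge0$ and $G'(1)=0$, and $\nu$ is carried by the zeros of $G$. Finally, $\nu=0$ if and only if $\xi''(1)\le\xi'(1)$, and then $\GS(\xi)=\sqrt{\xi'(1)}$.
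\end{proposition}
In \cite{CS} the linear term is a deterministic field of strength $\sqrt{\xi'(0)}$. The version above follows by conditioning on that term and rotating. The constant term contributes $O(n^{-1/2})$. Rescaling $\phi$ shows that
\begin{equation}\label{eq:scale}
\GS(\xi)^2=\min_\phi P_\xi(\phi)S(\phi),\qquad\text{and}\qquad P_\xi(\phi)=S(\phi)=\GS(\xi)\ \text{ at the minimiser}.
\end{equation}

\begin{lemma}\label{lem:concave}
Let $d\ge2$, and let $b_0,\dots,b_d\ge0$ be a non-zero log-concave sequence without internal zeros. Put $F(u,v)=\sum_i\binom dib_iu^{d-i}v^i$. Then $F^{1/d}$ is concave on $(0,\infty)^2$. If $b_1^2>b_0b_2$, then $F(s,1-s)^{1/d}$ has negative second derivative on $(0,1)$. Also, $(\beta_l)$ is log-concave in both models.
\end{lemma}

\begin{lemma}\label{lem:onestep}
Let $0<s<s_c$ and $\xi=\xi_s$. The minimiser in Proposition~\ref{prop:CS} has $\nu=y\delta_q$ with $y>0$ and $q\in(0,1)$. With $L_0=L+y(1-q)$,
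\begin{equation}\label{eq:stat}
\xi'(q)=\frac q{L_0^2},\qquad\xi'(1)-\xi'(q)=\frac{1-q}{LL_0},\qquad L^2\xi''(1)\ne1.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We argue in both models. By Lemma~\ref{lem:onestep} and Proposition~\ref{prop:CS}, the minimum in \eqref{eq:scale} for $\xi_s$ may be restricted to $\phi=1+z\min(1-t,1-q)$. Hence $\GS(\xi_s)=E(s)$. Also $E^2\le V$, with equality on $[s_c,1)$.

By \eqref{eq:norm}, the functions $m\mapsto\max_\sigma H_m(\sigma)$ are equicontinuous. Gaussian concentration on a finite net of values of $m$ therefore gives, w.o.p.,
\begin{equation}\label{eq:unif}
\sup_{\|m\|\le1}\big|\max_\sigma H_m(\sigma)-\GS(\xi_m)\big|\le o(1).
\end{equation}
The limit is continuous in $m$. In particular, $E$ extends continuously with $E(0)=E_0(p)$ and $E(1)=0$.

\emph{Uniqueness of $s_*$.} For admissible $\phi$, let $c_0=0$ and $c_i=Li+\int(1-u^i)\,\nu(du)$ for $i\ge1$. This sequence is concave, and
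\[
P_{\xi_s}(\phi)=\sum_i\binom pi\beta_{p-i}c_i\,s^{p-i}(1-s)^i.
\]
The sequence $b_i=\beta_{p-i}c_i$ is log-concave, and $b_1^2>0=b_0b_2$. By Lemma~\ref{lem:concave}, $P_{\xi_s}(\phi)^{1/p}$ is strictly concave in $s$. The minimum in \eqref{eq:scale} is attained, so $E^{2/p}$ is strictly concave. The choice $\phi\equiv1$ shows that $(V^{1/p})''<0$.

\emph{Lower bound on $s_*$.} We have $P_{\xi_s}(\phi)/V(s)=\bbE_s[c_{I+1}/(I+1)]$. Since $c_i/i$ is non-increasing in $i$, this ratio is non-decreasing in $s$. Hence so is $E^2/V$. Write $V=p(1-s)U(s)$. Since $\pi_0=1$ and $\pi_1\ge1$, we have $sU'\ge U-1$ and $U\ge1+(p-1)s$. Therefore
\[
\frac{U'(s)}{U(s)}\ge\frac{p-1}{1+(p-1)s}>\frac1{1-s}\qquad\text{for }0<s<\frac{p-2}{2(p-1)}.
\]
So $V$, and with it $E$, is strictly increasing on this interval. This proves $s_*\ge\frac{p-2}{2(p-1)}$ and $E_*>E_0(p)$.

\emph{Unbalanced slices.} Let $m$ be unbalanced, with $s=\|m\|^2<1$. Maclaurin's inequality gives $j!\,e_j(m_1^2,\dots,m_k^2)\le\pi_js^j$, strictly for $j=2$. So every coefficient of $\xi_m$ is at most that of $\xi_s$. Since $p\ge3$, the linear coefficient is strictly smaller. Testing with the minimiser for $\xi_s$ gives $\GS(\xi_m)<E(s)$.

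Thus $\GS(\xi_m)$ is maximal exactly on the finite set
\[
\cM=\{m\in W:\ m\text{ is balanced},\ \|m\|^2=s_*\}.
\]
The theorem follows from \eqref{eq:unif}, the symmetry $\cG\mapsto-\cG$ and the Borel--Cantelli lemma.
\end{proof}

We record a consequence of \eqref{eq:unif}. Let $\sigma(x)$ be the normalised projection of $x$ onto $W^\perp$. For every $\eta>0$ there is $\varepsilon>0$ such that, w.o.p., each unit vector $x$ with $H(x)\ge E_*-\varepsilon$ satisfies
\begin{equation}\label{eq:loc}
\big\|x-m-\sqrt{1-s_*}\,\sigma(x)\big\|\le\eta\quad\text{and}\quad H_m(\sigma(x))\ge E_*-\eta\qquad\text{for some }m\in\cM.
\end{equation}

\subsection{The threshold}
\begin{lemma}\label{lem:threshold}
In the glassy phase, $s_*<s_c$. In the isolated phase, $s_*>s_c$, the point $s_*$ maximises $V$, $E_*^2=V(s_*)$, and $s_*>1-2/p$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to the value of $\omega_c$.} Let $s<s_c$, $\xi=\xi_s$ and $q_1=\omega_c/\omega<1$. By \eqref{eq:I}, $q_1\xi''(q_1)=\xi'(q_1)$. So the tangent to the convex function $\xi'$ at $q_1$ passes through the origin. It follows that $\xi'(t)\ge t\xi''(q_1)$ on $[0,1]$, and that $\xi'(1)-\xi''(q_1)\le C(1-q_1)^2$. The first inequality gives $P_\xi(\phi)\ge\xi''(q_1)\int_0^1\phi$. By Cauchy--Schwarz, $E(s)^2\ge\xi''(q_1)$. Hence
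\[
V(s)-C(s-s_c)^2\le E(s)^2\le V(s)
\]
near $s_c$, and $E^2$ is differentiable at $s_c$ with derivative $V'(s_c)$. By \eqref{eq:logV}, $V'(s_c)$ has the sign of $p(1-s_c)-2$. Since $E^{2/p}$ is strictly concave,
\begin{equation}\label{eq:sign}
s_*-s_c\quad\text{has the sign of}\quad\omega_c-\frac2{p-2}.
\end{equation}
In the remaining steps $I$ has the law \eqref{eq:I} at $s=s_c$, so $\bbE I=1$.

\emph{Step 2: model {\rm(P)}.} Here \eqref{eq:I} gives
\begin{equation}\label{eq:rec}
(l+1)(r-1-l)\,\bbP(I=l+1)=\omega_c(p-1-l)^2\,\bbP(I=l),\qquad0\le l\le p-1.
\end{equation}
Divide by $r-1-l$ and sum. The function $a\mapsto a^2/(a+k)$ is strictly convex on $[0,\infty)$, so Jensen's inequality gives
\[
1=\omega_c\,\bbE\frac{(p-1-I)^2}{r-1-I}>\omega_c\frac{(p-2)^2}{r-2}.
\]
If $r\le2p-2$, then $\omega_c<2/(p-2)$.

Next, sum \eqref{eq:rec} as it stands. With $v=\Var I$, we get
\[
r-1-v=\omega_c\big((p-2)^2+v\big).
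\]
By Lemma~\ref{lem:concave}, the $(p-1)$-th root of the generating function of $I$ is concave. Its second derivative at $1$ gives $v=\bbE[I(I-1)]\le\frac{p-2}{p-1}$. Since $p\ge3$, this implies $pv<2(p-2)$. If $r\ge2p-1$, then
\[
\omega_c\ge\frac{2p-2-v}{(p-2)^2+v}>\frac2{p-2}.
\]
In this case $s_*>s_c$, so $E^2=V$ near $s_*$. Thus $s_*$ is a local maximiser of the concave function $V^{1/p}$, and hence the global one. By \eqref{eq:logV}, $p(1-s_*)=1+\bbE_{s_*}I<2$.

\emph{Step 3: model {\rm(O)}.} The sequence $\pi_j$ is non-increasing, and $\pi_2<\pi_1$. So $\beta_{l+1}=\sum_j\binom lj(\pi_j+\pi_{j+1})\le2\beta_l$, strictly for $l\ge1$. By \eqref{eq:I},
\[
(l+1)\,\bbP(I=l+1)\ge\tfrac12\omega_c(p-1-l)\,\bbP(I=l),
\]
strictly for $l=0$. Summing gives $1>\omega_c(p-2)/2$.
\end{proof}

\subsection{Two coupled copies of a slice}
Let $H^1,H^2$ be jointly Gaussian centred processes on the unit sphere of $W^\perp$. Suppose that each has covariance $\xi(\la\sigma,\sigma'\ra)/n$ and that their cross-covariance is $\tau\xi(\la\sigma,\sigma'\ra)/n$, where $\tau\in[0,1]$. Define
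\[
M_n(\rho,\tau)=\max_{\la\sigma^1,\sigma^2\ra=\rho}\tfrac12\big(H^1(\sigma^1)+H^2(\sigma^2)\big).
\]
This is Lipschitz in $\arccos\rho$, with a constant bounded as in \eqref{eq:norm}. By Gaussian concentration on a net, w.o.p.,
\begin{equation}\label{eq:Munif}
M_n(\rho,\tau)\le\bbE M_n(\rho,\tau)+o(1)\quad\text{for all }\rho\in[-1,1].
\end{equation}
The probability bound is uniform in $\tau$.

\begin{lemma}\label{lem:RS}
Let $\xi$ be a polynomial with non-negative coefficients that is convex on $[-1,1]$, with $\xi''(1)<\xi'(1)=:V$. For all $\rho\in[-1,1]$ and $\tau\in[0,1]$,
\begin{align}
\bbE M_n(\rho,\tau)&\le\sqrt V-\frac{(\tau\xi'(\rho)-\rho V)^2}{8V^{3/2}},\label{eq:RS1}\\
\bbE M_n(\rho,1)&\le\sqrt V-\frac{(V-\xi''(1))^2}{16V^{3/2}}\,(1-\rho).\label{eq:RS2}
\end{align}
In the isolated phase, $\xi_{s_*}$ satisfies these hypotheses.
\end{lemma}

\begin{lemma}\label{lem:RSB}
In the glassy phase, with $\xi=\xi_{s_*}$, there are $c_*>0$ and $\delta_0\in(0,1/2)$ such that
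\[
\bbE M_n(\rho,\tau)\le E_*-c_*(2-\rho-\tau)\qquad\text{for all }\rho,\tau\in[1-2\delta_0,1].
\]
\end{lemma}

The next lemma is deterministic. It turns an approximate quadratic bound into an exact local statement.

\begin{lemma}\label{lem:local}
Let $f$ be a polynomial whose derivatives of order at most three are bounded by $C$ on the unit ball. Let $x_0$ be a critical point of $f$ on the sphere, and suppose that
\[
f(x)\le f(x_0)-c\,\dist(x,x_0)^2+\eta\qquad\text{whenever }\dist(x,x_0)\le t_0.
\]
There are $\eta_0,t_1,h,\gamma>0$, depending only on $(c,C,t_0)$, such that the following holds if $\eta\le\eta_0$. On the geodesic ball of radius $t_1$ about $x_0$, the gradient step $x\mapsto\exp_x(h\grad f(x))$ multiplies the distance to $x_0$ by at most $1-\gamma$. In particular, $x_0$ is the only critical point in this ball.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:transition}}
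By the symmetry $\cG\mapsto-\cG$, it is enough to consider the upper edge.

\begin{proof}[Proof of (i)]
The statements about $s_*$ and $E_*$ are in Lemma~\ref{lem:threshold}. Write a point of the hemisphere as $x=w\cos\theta+\sigma\sin\theta$ with $\theta\in[0,\pi/2]$. Put $h(\theta,\sigma)=H(x)$, $D(x)=E_*-H(x)$ and $\cos^2\theta_*=s_*$. The following inequalities hold w.o.p., uniformly in $x$.

Since $E^2\le V$ and $V$ has a unique, non-degenerate maximum, \eqref{eq:unif} gives
\[
(\theta-\theta_*)^2\le CD(x)+o(1).
\]
The bound on second derivatives gives
\[
h(\theta_*,\sigma)+h(2\theta-\theta_*,\sigma)\ge2h(\theta,\sigma)-C(\theta-\theta_*)^2.
\]
As $H\le E_*+o(1)$ on the whole sphere, it follows that $E_*-h(\theta_*,\sigma)\le CD(x)+o(1)$. We apply this to $x$ and to $x_+$. By \eqref{eq:Munif} and \eqref{eq:RS2}, $\|\sigma-\sigma(x_+)\|^2\le CD(x)+o(1)$. Altogether,
\begin{equation}\label{eq:growth}
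H(x)\le H(x_+)-c\,\dist(x,x_+)^2+o(1)\qquad\text{on the hemisphere}.
\end{equation}
By Lemma~\ref{lem:local}, every other eigenvector in the hemisphere is at distance at least $t_1$ from $x_+$. By \eqref{eq:growth}, its eigenvalue is at most $E_*-ct_1^2/2$.
\end{proof}

\begin{proof}[Proof of (ii)]
The argument applies throughout the glassy phase. Fix $m\in\cM$, with $m=\sqrt{s_*}\,w$ in model (P). Choose $\eta>0$ smaller than $c_*\delta_0/2$, than $\sqrt{1-s_*}$, and than a third of the least distance between points of $\cM$. We may assume that $\varepsilon$ is small enough for \eqref{eq:loc}.

Let $\Omega$ be the set of unit vectors with $H(x)\ge E_*-\varepsilon$ whose projection onto $W$ is within $\eta$ of $m$. By \eqref{eq:loc}, w.o.p.\ $\Omega$ is a union of connected components of the compact semialgebraic set $\{H\ge E_*-\varepsilon\}$. There are finitely many components. So each contains a local maximum of $H$ on the sphere, and this is an eigenvector. In model (P), $\la x,w\ra>0$ on $\Omega$.

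For $x,x'\in\Omega$, \eqref{eq:loc} gives $M_n(\la\sigma(x),\sigma(x')\ra,1)\ge E_*-\eta$. By Lemma~\ref{lem:RSB} and \eqref{eq:Munif}, w.o.p.\ this overlap never equals $1-\delta_0$. Hence two points of $\Omega$ with overlap less than $1-\delta_0$ lie in different components. It remains to find exponentially many such points.

Fix $\tau\in[1-\delta_0,1)$ with $\sqrt\tau E_*>E_*-\varepsilon$. Let $\cG^{(j)}=\sqrt\tau\,\cG+\sqrt{1-\tau}\,\cG_j'$, where the $\cG'_j$ are independent copies of $\cG$. Let $\sigma_j$ maximise the slice at $m$ built from $\cG^{(j)}$. We can write $\cG=\sqrt\tau\,\cG^{(j)}+\sqrt{1-\tau}\,\cG''_j$ with $\cG_j''$ independent of $\cG^{(j)}$. So, w.o.p., $H_m(\sigma_j)\ge\sqrt\tau E_*-o(1)$, and $m+\sqrt{1-s_*}\,\sigma_j\in\Omega$.

For $i\ne j$, the tensors $\cG^{(i)}$ and $\cG^{(j)}$ have correlation $\tau$, and both maxima are at least $E_*-o(1)$. Lemma~\ref{lem:RSB} then forces $\la\sigma_i,\sigma_j\ra<1-\delta_0$ w.o.p. Each of these events fails with probability at most $e^{-cn}$, for one $c>0$. A union bound over $i,j\le e^{cn/3}$ completes the proof.
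\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
Put $V=\xi'(1)=E_*^2$. Since $|\xi''|\le\xi''(1)<V$ on $[-1,1]$, the map $\rho\mapsto\tau\xi'(\rho)/V$ is a contraction of $[-1,1]$ for $|\tau|\le1$. Its fixed point $\rho(\tau)$ is smooth in $\tau$, with $\rho(-1)=\varrho$, $\rho(0)=0$ and $\rho(1)=1$.

Let $g=\cG/\sqrt r$, which is a standard Gaussian vector. Let $g_\tau=\tau g+\sqrt{1-\tau^2}\,g'$, with $g'$ an independent copy, and put
\[
R_n(\tau)=\la\sigma(x_+(g)),\sigma(x_+(g_\tau))\ra.
\]
For $\tau\in[0,1]$, \eqref{eq:loc}, \eqref{eq:Munif} and \eqref{eq:RS1} show that $R_n(\tau)\to\rho(\tau)$ in probability.

We extend this to negative $\tau$. By the Hermite expansion, $\bbE R_n(\tau)^j$ is a power series in $\tau$ with non-negative coefficients summing to $1$, for $j=1,2$. By Vitali's theorem these series converge on the unit disc to analytic functions $f_1,f_2$. The identities $f_2=f_1^2$ and $Vf_1=\tau\xi'(f_1)$ hold on $[0,1)$, and hence on the disc. So $R_n(\tau)\to\rho(\tau)$ in probability for all $\tau\in(-1,1)$.

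Write $\sqrt nH(x)=\la g,\Phi(x)\ra$ and $F_\pm=\sqrt n\lambda_\pm$. By \eqref{eq:cov}, $\|\Phi(x)\|\le C$. So $F_+$ is Lipschitz, with $\nabla F_+=\Phi(x_+)$ almost everywhere. Also $F_-(g)=-F_+(-g)$. Let $F$ be $aF_++bF_-$ minus its mean. By \eqref{eq:cov}, \eqref{eq:loc} and bounded convergence,
\[
\Gamma_n:=\int_0^1\la\nabla F(g),\nabla F(g_\tau)\ra\,d\tau\ \longrightarrow\ \Gamma:=(a^2+b^2)\int_0^1\xi(\rho(\tau))\,d\tau+2ab\int_{-1}^0\xi(\rho(\tau))\,d\tau
\]
in $L^1$. The Gaussian covariance identity gives $\bbE[Fe^{iuF}]=iu\,\bbE[\Gamma_ne^{iuF}]$. Thus the characteristic function of $F$ satisfies $\varphi_n'(u)=-u\Gamma\varphi_n(u)+o(1)$, locally uniformly in $u$. It therefore converges to $e^{-\Gamma u^2/2}$. Finally, the fixed point equation shows that $\tau\xi(\rho(\tau))-V\rho(\tau)^2/2$ is an antiderivative of $\xi(\rho(\tau))$. This gives the stated variances and covariance.
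\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}[Proof of (i)]
Let $m=\sqrt{s_*}\,w$ and $\xi=\xi_{s_*}$. By Lemma~\ref{lem:cov}, the homogeneous parts of $H_m$ are independent. The linear part is $\la b,\sigma\ra$, where $b$ is a known multiple of the projection of $\cT_n\cdot w^{\otimes(p-1)}$ onto $w^\perp$. For $u\in[0,1]$, let
\[
h_u(\sigma)=(1-u)\la b,\sigma\ra+uH_m(\sigma).
\]
Its covariance function is $\zeta_u(t)=u^2\xi(t)+(1-u^2)\xi'(0)t$. This is convex on $[-1,1]$, and
\[
\zeta_u'(1)-\zeta_u''(1)\ge\min\{\xi'(0),\,\xi'(1)-\xi''(1)\}>0.
\]
Let $\sigma_u$ maximise $h_u$. By Proposition~\ref{prop:CS}, \eqref{eq:Munif} and \eqref{eq:RS2}, for each $u$ we have, w.o.p.,
\[
h_u(\sigma)\le h_u(\sigma_u)-c\,\dist(\sigma,\sigma_u)^2+o(1)\quad\text{for all }\sigma.
\]
Here $c$ does not depend on $u$, so Lemma~\ref{lem:local} applies with one radius $t_1$.

Take the grid $u=j/J$. Since $|h_u-h_{u'}|\le C|u-u'|$, consecutive maximisers are within $t_1/2$ of each other if the constant $J$ is large. Start at $\sigma_0=b/\|b\|$. From a point within $t_1/2$ of $\sigma_{j/J}$, a bounded number of gradient steps for $h_{(j+1)/J}$ leads to a point within $t_1/2$ of $\sigma_{(j+1)/J}$. In this way we approximate $\sigma_1$ to any fixed accuracy in a bounded number of steps. By \eqref{eq:growth}, $m+\sqrt{1-s_*}\,\sigma_1$ is within $o(1)$ of $x_+$. Gradient steps for $H$ then converge geometrically to $x_+$. Each step uses one product $\cT_n\cdot x^{\otimes(p-1)}$.

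For fixed $\eta$, the number of steps is bounded. On the event $\{\|\cT_n\|_{\inj}\le C,\ \|b\|\ge c\}$, which holds w.o.p., the output is thus a Lipschitz function of $\cT_n$ in the injective norm. Moreover, $\|\cT_n-\cT_n'\|_{\inj}\le Cn^{-1/2}\|\cG-\cG'\|_{\mathrm F}$. Kirszbraun's extension theorem, followed by projection onto the unit ball, gives a $K$-stable algorithm.
\end{proof}

\begin{proof}[Proof of (ii)]
The argument applies throughout the glassy phase. Take $\eta$ as in the proof of Theorem~\ref{thm:transition}(ii). Choose $\varepsilon_0<E_*/4$ so that \eqref{eq:loc} holds with $\varepsilon=2\varepsilon_0$. This choice does not involve $K$.

Suppose that the probability in the statement stays bounded away from zero along a subsequence. Passing to a further subsequence, and replacing $\cA(\cG)$ by $\cA(-\cG)$ if necessary, we may drop the absolute value. The function $H(\cA(\cG))$ is $O(n^{-1/2})$-Lipschitz on the event \eqref{eq:norm}. By Gaussian concentration, $H(\cA(\cG))\ge E_*-2\varepsilon_0$ with probability tending to $1$. Then $\|\cA(\cG)\|$ is bounded below, and $x(\cG)=\cA(\cG)/\|\cA(\cG)\|$ satisfies \eqref{eq:loc}. The norm of $\cA(\cG)$ and its projection onto $W$ also concentrate. So, with probability tending to $1$, the point $m$ in \eqref{eq:loc} equals a deterministic $m_n\in\cM$.

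Let $\cA^\perp$ be the projection of $\cA$ onto $W^\perp$, and let $\cG_\tau$ be a copy of $\cG$ with correlation $\tau$. The function
\[
\psi_n(\tau)=\frac{\bbE\la\cA^\perp(\cG),\cA^\perp(\cG_\tau)\ra}{\bbE\|\cA^\perp(\cG)\|^2}
\]
is continuous, is at most $1$, and equals $1$ at $\tau=1$. So there is $\tau_n\in[1-\delta_0,1]$ with $2-\psi_n(\tau_n)-\tau_n=\delta_0$. By concentration, $\rho_n=\la\sigma(x(\cG)),\sigma(x(\cG_{\tau_n}))\ra$ satisfies $\rho_n-\psi_n(\tau_n)\to0$ in probability.

Apply \eqref{eq:loc}, \eqref{eq:Munif} and Lemma~\ref{lem:RSB} to the two slices at $m_n$. With probability tending to $1$,
\[
E_*-\eta\le M_n(\rho_n,\tau_n)\le E_*-\tfrac34c_*\delta_0.
\]
This contradicts $\eta<c_*\delta_0/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixed}}
The proof of Theorem~\ref{thm:limit} covers model (O), and the description of $\cM$ gives the overlaps. Model (O) belongs to the glassy phase for every $k$. The proofs of Theorems~\ref{thm:transition}(ii) and~\ref{thm:alg}(ii) were given for that whole phase. \qed

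\begin{thebibliography}{99}
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Extended variational principle for the Sherrington--Kirkpatrick spin-glass model, \emph{Phys. Rev. B} 68 (2003).
\bibitem{AG} B. Au and J. Garza-Vargas, Spectral asymptotics for contracted tensor ensembles, \emph{Electron. J. Probab.} 28 (2023).
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v{C}ern\'y, Random matrices and complexity of spin glasses, \emph{Comm. Pure Appl. Math.} 66 (2013).
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, \emph{Ann. Probab.} 33 (2005).
\bibitem{BS} E. Bates and Y. Sohn, Balanced multi-species spin glasses, arXiv:2507.06522.
\bibitem{BCNS} D. Belius, J. \v{C}ern\'y, S. Nakajima and M. A. Schmidt, Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field, \emph{J. Stat. Phys.} 186 (2022).
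\bibitem{Bon} R. Bonnin, Universality of the Wigner--Gurau limit for random tensors, arXiv:2404.14144.
\bibitem{BH} P. Br\"and\'en and J. Huh, Lorentzian polynomials, \emph{Ann. of Math.} 192 (2020).
\bibitem{Cha} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.
\bibitem{CHL} W.-K. Chen, M. Handschy and G. Lerman, On the energy landscape of the mixed even $p$-spin model, \emph{Probab. Theory Related Fields} 171 (2018).
\bibitem{CS} W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, \emph{Comm. Math. Phys.} 350 (2017).
\bibitem{DM} S. Dartois and B. McKenna, A moment-based approach to the injective norm of random tensors, arXiv:2603.01342.
\bibitem{Fyo} Y. V. Fyodorov, High-dimensional random fields and random matrix theory, \emph{Markov Process. Related Fields} 21 (2015).
\bibitem{GJW} D. Gamarnik, A. Jagannath and A. S. Wein, Low-degree hardness of random optimization problems, \emph{FOCS} 2020.
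\bibitem{GCC} J. H. de M. Goulart, R. Couillet and P. Comon, A random matrix perspective on random tensors, \emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{Gue} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, \emph{Comm. Math. Phys.} 233 (2003).
\bibitem{HS} B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, \emph{Comm. Pure Appl. Math.} 78 (2025).
\bibitem{JLM} A. Jagannath, P. Lopatto and L. Miolane, Statistical thresholds for tensor PCA, \emph{Ann. Appl. Probab.} 30 (2020).
\bibitem{JT} A. Jagannath and I. Tobasco, Low temperature asymptotics of spherical mean field spin glasses, \emph{Comm. Math. Phys.} 352 (2017).
\bibitem{MT} S. S. Mukherjee and H. Talukdar, Spectra of contractions of the Gaussian Orthogonal Tensor Ensemble, arXiv:2505.10555.
\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, \emph{J. Symbolic Comput.} 40 (2005).
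\bibitem{Sel} M. Sellke, On marginal stability in low temperature spherical spin glasses, arXiv:2409.15728.
\end{thebibliography}

\appendix
\section{Proofs of supporting lemmas}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:concave}]
The concavity is known; see \cite{BH}. We include a proof for the sake of the strict version. For $u,v>0$, the sequence $b_i'=ub_i+vb_{i+1}$ satisfies
\[
b_i'^2-b'_{i-1}b'_{i+1}=u^2(b_i^2-b_{i-1}b_{i+1})+uv(b_ib_{i+1}-b_{i-1}b_{i+2})+v^2(b_{i+1}^2-b_ib_{i+2}).
\]
All three terms are non-negative. Applying this operation $d-2$ times leaves the numbers $B_l=\sum_i\binom{d-2}ib_{i+l}u^{d-2-i}v^i$ for $l=0,1,2$, and
\[
B_1^2-B_0B_2\ge u^{2(d-2)}(b_1^2-b_0b_2)\ge0.
\]
The Hessian of $F$ at $z=(u,v)$ is $d(d-1)\left(\begin{smallmatrix}B_0&B_1\\B_1&B_2\end{smallmatrix}\right)$. By Euler's identity, for every direction $e$,
\[
(d-1)(\partial_eF)^2-dF\,\partial_e^2F=d^2(d-1)(B_1^2-B_0B_2)\det(z,e)^2.
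\]
The left side is a positive multiple of $-\partial_e^2F^{1/d}$. This proves the first two claims.

The sequence $(\pi_j)$ is log-concave in both models. Take $b=\pi$, $d=l+1$ and $u=v=1$. Then $\beta_{l-1}=B_0$, $\beta_l=B_0+B_1$ and $\beta_{l+1}=B_0+2B_1+B_2$. So $\beta_l^2-\beta_{l-1}\beta_{l+1}=B_1^2-B_0B_2\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
We examine the convexity of $(\xi'')^{-1/2}$, as in \cite{JT}. By \eqref{eq:beta} and Lemma~\ref{lem:concave}, $\xi''$ is log-concave on $[0,1]$; for $p=3$ it is affine. It is positive and has positive derivative. Hence $(\xi'')^{-1/2}$ is strictly convex. As $\phi$ is concave, $G''=\phi^{-2}-\xi''$ has at most two zeros in $[0,1]$.

Since $s<s_c$, we have $\nu\ne0$, so $G$ has a zero $q\in[0,1)$. Since $G'(0)=-\xi'(0)<0$ and $G\ge0$, we have $q>0$, and therefore $G'(q)=0$. Also $G(1)=G'(1)=0$. By Rolle's theorem, $G''$ has two zeros in $(q,1)$. A second zero of $G$ in $(0,1)$ would give four zeros of $G''$. Thus $\nu=y\delta_q$, and $G''(1)\ne0$, which is the last claim in \eqref{eq:stat}. The two equations are $G'(q)=0$ and $G'(1)=0$.
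\end{proof}

The next two proofs use the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT}: if Gaussian processes $X,Y$ have equal means and $\bbE(X_a-X_b)^2\le\bbE(Y_a-Y_b)^2$ for all $a,b$, then $\bbE\sup X\le\bbE\sup Y$. The condition on increments holds if $\Cov Y-\Cov X$ is bounded above by a constant and equals that constant on the diagonal.

Put $\vartheta(u)=u\xi'(u)-\xi(u)$. Call $u$ a \emph{support point} if
\begin{equation}\label{eq:support}
\xi'(u)t-\xi(t)\le\vartheta(u)\qquad\text{for all }t\in[-1,1].
\end{equation}
For a pair $\boldsymbol\sigma=(\sigma^1,\sigma^2)$ with overlap $\rho$, write
\[
\sigma^\pm=\tfrac12(\sigma^1\pm\sigma^2),\qquad a_\pm=\|\sigma^\pm\|^2=\tfrac12(1\pm\rho),\qquad D_\pm=\tfrac12\big(\xi'(1)\pm\tau\xi'(\rho)\big)\ge0.
\]
Let $X(\boldsymbol\sigma)=\frac12(H^1(\sigma^1)+H^2(\sigma^2))$. For two such pairs, let $R_{ij}=\la\sigma^i,\tilde\sigma^j\ra$. Finally, put $\tau_{11}=\tau_{22}=1$ and $\tau_{12}=\tau_{21}=\tau$.

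\begin{proof}[Proof of Lemma~\ref{lem:RS}]
Let $Y(\boldsymbol\sigma)=\sum_\pm\sqrt{D_\pm/n}\,\la g^\pm,\sigma^\pm\ra$, where $g^\pm$ are independent standard Gaussian vectors. With $Q_{11}=Q_{22}=1$ and $Q_{12}=Q_{21}=\rho$,
\[
n(\Cov Y-\Cov X)=\frac14\sum_{i,j}\tau_{ij}\big(\xi'(Q_{ij})R_{ij}-\xi(R_{ij})\big)\le\frac14\sum_{i,j}\tau_{ij}\vartheta(Q_{ij})
\]
by convexity, with equality on the diagonal. Hence
\[
\bbE M_n\le\sqrt{a_+D_+}+\sqrt{a_-D_-}=\sqrt{V-\Delta^2}\le\sqrt V-\frac{\Delta^2}{2\sqrt V},
\]
where $\Delta=\sqrt{a_-D_+}-\sqrt{a_+D_-}$. Now
\[
\Delta\cdot\big(\sqrt{a_-D_+}+\sqrt{a_+D_-}\big)=\tfrac12\big(\tau\xi'(\rho)-\rho V\big).
\]
The bracket on the left is at most $\sqrt V$, which gives \eqref{eq:RS1}. For $\tau=1$ we have $D_-\le a_-\xi''(1)$. So the bracket is at most $2\sqrt{a_-V}$, and the right side is at least $a_-(V-\xi''(1))$. This gives \eqref{eq:RS2}.

In the isolated phase, $\xi''(1)<\xi'(1)$ because $s_*>s_c$. By \eqref{eq:xi}, $\xi$ is a non-negative combination of powers of $R=s_*+(1-s_*)t\ge2s_*-1$. Recall that $s_*>1-2/p$. If $p\ge4$, then $R>0$ and $\xi$ is convex. If $p=3$, then $k\ge2$ and $s_*>1/3$. The second derivative in $R$ is then $6(R+ks_*)\ge6(4s_*-1)>0$.
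\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:RSB}]
\emph{Step 1: every $u\in[0,1]$ is a support point.} Let $R=s_*+(1-s_*)t\ge2s_*-1$ and $R_0=s_*+(1-s_*)u\ge s_*$. It suffices to show that $R^d\ge R_0^d+dR_0^{d-1}(R-R_0)$ for $d\le p$. We use the bound $s_*\ge\frac{p-2}{2(p-1)}$.

If $p\ge4$, then $s_*\ge1/3$, so $R\ge-R_0$. The claim is then Bernoulli's inequality $(1+h)^d\ge1+dh$, which holds for $h\ge-2$. If $p=3$, only $d=3$ needs checking. The difference of the two sides is $(R-R_0)^2(R+2R_0)$, and $R+2R_0\ge4s_*-1\ge0$.

\emph{Step 2: comparison.} By Lemma~\ref{lem:threshold}, $s_*<s_c$. Take $L,y,q,L_0$ from Lemma~\ref{lem:onestep}, and let $\rho\in[q,1]$. The numbers
\[
A_\pm=\tfrac12(1\pm\tau)\xi'(q),\qquad B_\pm=D_\pm-A_\pm,\qquad\Theta=\tfrac12\big[\vartheta(1)-\vartheta(q)+\tau(\vartheta(\rho)-\vartheta(q))\big]
\]
are non-negative. Take independent standard Gaussian vectors $g^\pm,g_\alpha^\pm\in\bbR^n$ and scalars $\gamma_\alpha$, for $\alpha\ge1$. Put $z_\alpha^\pm=n^{-1/2}(\sqrt{A_\pm}\,g^\pm+\sqrt{B_\pm}\,g^\pm_\alpha)$ and
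\[
X(\boldsymbol\sigma,\alpha)=X(\boldsymbol\sigma)+\sqrt{\Theta/n}\,\gamma_\alpha,\qquad Y(\boldsymbol\sigma,\alpha)=\sum_\pm\la z^\pm_\alpha,\sigma^\pm\ra.
\]
If $\alpha=\tilde\alpha$, let $Q$ be as in the previous proof. Otherwise let $Q_{ij}=q$ for all $i,j$. In both cases,
\[
n(\Cov Y-\Cov X)=\frac{1+\tau}2\vartheta(q)+\frac14\sum_{i,j}\tau_{ij}\big(\xi'(Q_{ij})R_{ij}-\xi(R_{ij})-\vartheta(Q_{ij})\big).
\]
By Step 1 the sum is non-positive, and it vanishes on the diagonal.

Let $(u_\alpha)$ be an independent Poisson process with intensity $e^{-u}du$. Add $u_\alpha/(ny)$ to both processes. Apply the Sudakov--Fernique inequality conditionally on $(u_\alpha)$, first to finitely many $\alpha$ and then by monotone convergence. For i.i.d.\ marks $\zeta_\alpha$, the points $u_\alpha+\zeta_\alpha$ have the same law as the points $u_\alpha+\log\bbE e^{\zeta_1}$. Hence, apart from a common constant, the $X$ side equals $\bbE M_n+y\Theta/2$.

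On the $Y$ side, use $\la z,\sigma\ra\le\frac1{2\ell}\|\sigma\|^2+\frac\ell2\|z\|^2$, with $\ell=\ell_\pm$. Then condition on $g^\pm$ and evaluate the Gaussian integrals. For all $\ell_\pm>0$ with $y\ell_\pm B_\pm<1$, we obtain
\begin{equation}\label{eq:Lambda}
2\,\bbE M_n(\rho,\tau)\le\Lambda:=\sum_\pm\Psi(\ell_\pm;a_\pm,A_\pm,B_\pm)-y\Theta,
\end{equation}
where
\[
\Psi(\ell;a,A,B)=\frac a\ell+\frac{\ell A}{1-y\ell B}-\frac1y\log(1-y\ell B).
\]

\emph{Step 3: the value at $\rho=\tau=1$.} Take $\ell_+=L$, and let $\ell_-=\ell$ be a constant to be chosen. Put $A=\xi'(q)$, $B=\xi'(1)-\xi'(q)$ and $\Theta_0=\vartheta(1)-\vartheta(q)$. From \eqref{eq:stat},
\[
1-yLB=L/L_0,\qquad L_0A+(L+y)B=1/L.
\]
From \eqref{eq:scale},
\begin{equation}\label{eq:Estar}
E_*=L\xi'(1)+y\big(\xi(1)-\xi(q)\big)=\frac q{L_0}+\frac1y\log\frac{L_0}L.
\end{equation}
It follows that $\Psi(L;1,A,B)=1/L+E_*$, and that
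\[
y\Theta_0=L_0A+(L+y)B-E_*=1/L-E_*.
\]
Thus $\Lambda=2E_*$ at $\rho=\tau=1$.

\emph{Step 4: expansion.} Write $\rho=1-2\delta$ and $\tau=1-2\kappa$. Then $a_-=\delta$ and $A_-=\kappa A$. Up to second order terms,
\[
B_-=\kappa B+\delta\xi''(1),\qquad\Theta=(1-\kappa)\Theta_0-\delta\xi''(1).
\]
Also $a_+=1-a_-$, $A_+=A-A_-$ and $B_+=B-B_-$. The gradient of $\Psi$ in $(a,A,B)$ is $(1/L,\,L_0,\,L+y)$ at $(L;1,A,B)$. It is $(1/\ell,\,\ell,\,\ell)$ at $(\ell;0,0,0)$. With the identities of Step 3, we get
\[
\Lambda=2E_*+\delta\Big[\frac1\ell+\ell\xi''(1)-\frac1L-L\xi''(1)\Big]+\kappa\big[\ell\xi'(1)-E_*\big]+O(\delta^2+\kappa^2).
\]
At $\ell=L$, the second bracket is negative by \eqref{eq:Estar}. The first bracket vanishes there, and its derivative $\xi''(1)-L^{-2}$ is non-zero by \eqref{eq:stat}. So some $\ell$ near $L$ makes both brackets negative. The lemma follows from \eqref{eq:Lambda}, for $\delta_0$ small enough.
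\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\varphi(t)$ be the value of $f$ along a unit-speed geodesic from $x_0$. Then $\varphi'(0)=0$ and $|\varphi'''|\le C'$, where $C'$ depends only on $C$. For $t\le t_0$, the hypothesis gives
\[
\varphi''(0)\le-2c+2\eta/t^2+C't/3.
\]
Take $t=\min\{t_0,c/C'\}$ and $\eta_0=ct^2/3$. Then the Riemannian Hessian of $f$ at $x_0$ is at most $-c$. By the derivative bounds, the Hessian lies between $-C''$ and $-c/2$ on a ball of fixed radius $t_1$.

Let $x$ be in this ball, at distance $d$ from $x_0$. The component of $\grad f(x)$ pointing towards $x_0$ is at least $cd/2$, and $\|\grad f(x)\|\le C''d$. Since the sphere has non-negative curvature, the squared distance to $x_0$ after one step is at most $(1-hc+h^2C''^2)d^2$. The choice $h=c/(2C''^2)$ completes the proof.
\end{proof}

\end{document}
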